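# The Price of Seeds in Local Clustering of Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local clustering in contextual bandits asks for the users whose parameters lie near those of $K$ given seed users. The termination and regret bounds of LOCB (Ban and He, 2021) do not involve $K$. We show that the optimal bounds do. Suppose that $n$ users are served evenly, each round offers $k$ random unit vectors in $\mathbb R^d$, and the noise level is $\sigma$. For a small cluster diameter $\gamma$ and failure probability $e^{-L}\le 1/n$, the optimal number of rounds is, up to universal constants,

$$\frac{nd\sigma^2}{\gamma^2}\left(L+\min\left\{\sqrt{dL},\ \sqrt{\frac{dLK}{\ln k}},\ \frac{dL}{\ln k}\right\}\right).$$

A learner with few seeds can therefore stop before one that uses every user as a seed, but it must pay in regret. In that range, the optimal product of regret and termination time is proportional to $K$. The lower bounds hold for all adaptive algorithms. The matching algorithm relays comparisons through the users, so that a seed is never compared directly with most of its cluster.

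## 1 Introduction

A recommender that meets a new user has to learn that user's taste from the items it recommends. Linear contextual bandits model this by giving each user an unknown parameter vector. A platform also wants to know which users resemble one another, either to share their feedback or to suggest whom to follow. Online clustering of bandits [2, 3] does this for users with identical parameters.

Ban and He [1] replaced identical parameters by *$\gamma$-clusters*, which are sets of users of diameter below $\gamma$. Their algorithm LOCB grows one cluster around each of $K$ seeds and stops when it can certify all of them. They bound the termination time by roughly $nd\sigma^2/(\lambda\gamma^2)$, where $\lambda$ is the least eigenvalue of the contexts' second-moment matrix. They also give a regret bound. Neither bound depends on $K$, and they encourage the use of many seeds.

This leaves two questions. First, how early can any algorithm stop? LOCB waits until every parameter in a cluster is accurately estimated, although only distances matter. Second, are seeds statistically free? One might expect so. If all users are served equally often and one pair can be tested, a union bound seems to handle all pairs.

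That argument fails because the learner chooses arms. The best test for a pair steers both users toward the direction in which their estimates currently differ, and a user cannot be steered in many directions at once. This suggests that even one seed is hopeless, since it takes part in $n-1$ comparisons. We show that the seed's share of the work can be passed to the other users. The work of comparing a user with $K$ different seeds cannot be avoided.

Our contributions are as follows.

(1) **Lower Bound.** We prove one inequality that constrains the termination time, the regret and the number of seeds of every algorithm (Theorem 5.1).

(2) **Algorithm.** We give an algorithm, RLCB, that estimates the distances from a seed to all users while steering each user in at most eight directions per seed and stage (Theorem 5.2).

(3) **Optimal Rates.** We determine the optimal termination time up to universal constants, jointly in $n,d,k,K,\gamma,\sigma$ and the confidence. We also determine the regret of stopping before the time needed for $K=n$ (Theorem 5.3). Seeds can change the termination time by a factor of at least $d^{1/4}$, even for menus that can be described and optimized in polynomial time (Corollary 5.4).

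Section 2 discusses earlier work and Section 3 fixes the model. Section 4 describes the algorithm, and Section 5 states the results. All proofs are in the appendix.

## 2 Related Work

The guarantees of [1–3] rest on confidence balls for individual parameters. Optimal rates for recovering clusters are known in other feedback models. In [4, 5] the learner picks an item and observes its whole mean vector with noise. The closest result is due to Thuot, Carpentier, Giraud and Verzelen [5]. For $n$ items in $K$ balanced groups with separation $\Delta$, their optimal budget is

$$n+\sigma^2\Delta^{-2}\left(n\ln(n/\delta)+\sqrt{dKn\ln(n/\delta)}\right).$$

Their factor $\sqrt K$ comes from sampling representatives more often than other items, which even service rules out. Graf, Thuot and Verzelen [6] treat two groups when the learner queries single coordinates.

For a single parameter, the $\sqrt d$ advantage of testing over estimation is classical [7], and a related advantage holds in contextual bandits [8]. When every unit vector is an arm, Maiti, Xu and Jamieson [9] estimate a norm with order $d/\varepsilon^2$ adaptive samples. Deterministic fixed designs need order $d^{3/2}/\varepsilon^2$ [10]. These rates correspond to the extreme values of $k$ in our formula, where seeds do not matter. Trade-offs between regret and inference are studied in [11, 12]. To our knowledge, no earlier work obtains the dependence on seeds of either time or regret.

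We borrow several tools. Two of the three modes of our algorithm are standard: a chi-square test [7] and a random-sign sketch [13]. Recovering node values from noisy differences by a low-energy flow is known from clock synchronization [14], and we build the flow from random paths [15]. Lemma 5.2 uses the method of mixtures [16].

## 3 Problem Definition

The users are $N=\{1,\dots,n\}$, with $n\ge2$ and unknown parameters $\theta_i\in\mathbb R^d$, $\|\theta_i\|\le1$. As in the termination and regret theorems of [1], they are served evenly. We take them in cyclic order, so each has $m$ visits in $T=nm$ rounds.

In round $t$, user $i_t$ is offered arms $x_{1,t},\dots,x_{k,t}$, drawn independently and uniformly from the unit sphere. This satisfies the context assumption of [1] with $\lambda=1/d$, the largest possible value. The learner pulls an arm $x_t$ and observes

$$r_t=\langle\theta_{i_t},x_t\rangle+\eta_t,$$

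where the $\eta_t\sim\mathcal N(0,\sigma^2)$ are independent and $\sigma$ is known. The regret is

$$R_T=\mathbb E\sum_{t\le T}\Big(\max_a\langle\theta_{i_t},x_{a,t}\rangle-\langle\theta_{i_t},x_t\rangle\Big).$$

The learner is given $\gamma$ and a set $S\subseteq N$ of $K\ge1$ seeds. By round $T$ it must output a set $\mathcal N_s$ for each $s\in S$.

**Definition 3.1.** An algorithm is *$\delta$-correct* if, for all parameters, with probability at least $1-\delta$ the following hold for every $s\in S$:

- (a) $\mathcal N_s$ is a $\gamma$-cluster, that is, $\|\theta_i-\theta_j\|<\gamma$ for all $i,j\in\mathcal N_s$;
- (b) $\mathcal N_s$ contains every user $i$ with $\theta_i=\theta_s$.

Condition (a) is the guarantee stated in [1]. Condition (b) excludes the trivial answer $\{s\}$, and LOCB meets it whenever its confidence balls are valid. Our algorithm meets a stronger condition: it includes every user within distance $\gamma/4$ of the seed.

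Let $T^*$ be the least horizon that admits a $\delta$-correct algorithm. Let $R^*(T)$ be the infimum of the worst-case regret over $\delta$-correct algorithms with horizon $T$. We write

$$\ell=\ln k,\qquad L=\ln\frac1\delta,\qquad m_0=\frac{d\sigma^2}{\gamma^2},\qquad T_0=nm_0,\qquad \tau=\frac{T}{T_0}=\frac m{m_0}.$$

The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ means equality up to such constants. For matrices, $\|\cdot\|$ is the operator norm. We assume throughout that

$$2\le k\le e^{d/8},\qquad \delta\le\frac1{20},\qquad \gamma\le\frac{c_0\min\{1,\sigma^2\}}{d\ln n},\tag{1}$$

where $c_0$ is a small universal constant. The last condition makes start-up costs negligible. In particular, (1) gives $d\ge6$, $\gamma d\le1$, $m_0\ge d^3/(3c_0^2)$ and $\sigma\sqrt{m_0}\ge d$.

## 4 RLCB: Relayed Local Clustering in Bandits

RLCB has a Clustering module that issues requests and a Pulling module that answers them. A request with precision $w$ is of one of two kinds:

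$$\begin{aligned}\mathrm{Survey}(i,w)&\sim\mathcal N\big(\theta_i,\ (\gamma^2/w)I\big),\\ \mathrm{Probe}(i,v,w)&\sim\mathcal N\big(\langle\theta_i,v\rangle,\ \|v\|^2\gamma^2/w\big).\end{aligned}\tag{2}$$

A survey takes order $wm_0$ visits, during which the user receives greedy recommendations. A probe takes only order $wm_0/\ell$ visits, but these ignore the user's taste.

### 4.1 Clustering Module

Let $D_{is}=\|\theta_i-\theta_s\|^2$, and let $C_1$ be a large universal constant. The module has three modes. The first two compute estimates $\hat D_{is}$, with $\hat D_{ss}=0$, and output $\mathcal N_s=\{i:\hat D_{is}\le\gamma^2/8\}$.

**Direct mode.** Take $w=C_1(L+\sqrt{dL})$ and $\hat\theta_i=\mathrm{Survey}(i,w)$. Set $\hat D_{is}=\|\hat\theta_i-\hat\theta_s\|^2-2d\gamma^2/w$.

**Sketch mode.** Draw $\lceil C_1L\rceil$ independent uniform vectors $v\in\{\pm1\}^d$, shared by all users, and obtain each $\mathrm{Probe}(i,v,d)$. Let $\hat D_{is}$ be the average over $v$ of $(\mathrm{Probe}(i,v,d)-\mathrm{Probe}(s,v,d))^2-2\gamma^2$.

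**Relay mode.** This mode rests on the identity

$$D_{is}-D_{i's}=\langle\theta_i-\theta_{i'},\ \theta_i+\theta_{i'}-2\theta_s\rangle.\tag{3}$$

We replace the second factor by a rough survey estimate and probe $i$ and $i'$ in that direction. This compares their distances to the seed without probing the seed. We then combine such differences over a graph of bounded degree, averaging over many paths so that the errors do not accumulate.

We use the de Bruijn graph. Its vertices are the strings in $\{0,1\}^h$, and each string of length $h+1$ is an edge from its prefix to its suffix. Consider the walk from a vertex $u$ that appends a uniform bit at each step. For $t\le h$, its $t$-th edge is uniform on a set $E_t(u)$ of $2^t$ edges. After $h$ steps it is at a uniform vertex. Given edge values $Y_e$, define

$$\Phi(u)=\sum_{t=1}^h2^{-t}\sum_{e\in E_t(u)}Y_e.\tag{4}$$

**Algorithm 1 (Relay mode).** The input is a precision $w$ with $C_1L\le w\le d$. Put $w'=C_1dL/w$, and let $j_0$ be the least integer with $2^{j_0}>25\sqrt{d/w}$.

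1. Obtain $\hat\theta_i=\mathrm{Survey}(i,w)$ for all $i$. For each seed, set $\mathcal N_s=\{i:\|\hat\theta_i-\hat\theta_s\|\le15\gamma\sqrt{d/w}\}$.
2. For $j=j_0,\dots,0$, put $\rho=2^j\gamma$ and obtain fresh estimates $\hat\theta_i=\mathrm{Survey}(i,2^{-j}w)$ for all $i$. Then, for each seed with $|\mathcal N_s|\ge2$:
   - Take $h=\lceil\log_2|\mathcal N_s|\rceil$. Label the vertices with the users of $\mathcal N_s$, using each user once or twice. Let $u_i$ be a vertex labelled $i$.
   - For each edge $e$, from a vertex labelled $i$ to one labelled $i'$, set $v_e=\hat\theta_i+\hat\theta_{i'}-2\hat\theta_s$ and
   $$Y_e=\mathrm{Probe}(i,v_e,2^{-j}w')-\mathrm{Probe}(i',v_e,2^{-j}w').$$
   - Set $\hat D_{is}=\Phi(u_i)-\Phi(u_s)$, and remove from $\mathcal N_s$ every $i$ with $\hat D_{is}>\rho^2/8$.
3. Output the sets $\mathcal N_s$.

Each stage halves the radius of the candidate sets. In a stage, a user is surveyed once and probed at most $8K$ times.

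### 4.2 Pulling Module

A *batch* of length $m'$ in a unit direction $v$ pulls the arm maximizing $\langle v,x\rangle$ on $m'$ visits of one user. Let $H$ be the sum of $xx^\top$ over the pulled arms. The batch is *good* if

$$H\succeq\frac{c_1m'}d(I+\ell vv^\top),$$

where $c_1$ is the constant of Lemma 5.4. Within a batch, the pulled arms do not depend on the rewards. Given the arms of a good batch, the least-squares error is thus $\mathcal N(0,\sigma^2H^{-1})$. Its covariance is at most $\sigma^2d/(c_1m')$ times $I$, and its variance along $v$ is at most $\sigma^2d/(c_1m'\ell)$.

Each user first runs warm-up batches of lengths $1,2,4,\dots$, for as long as their total is at most $m/2$. After each one, $\tilde\theta_i$ is set to its least-squares estimate if it is good, and to $0$ otherwise. The next batch uses the direction of $\tilde\theta_i$. Initially $\tilde\theta_i=0$, and the zero vector is given an arbitrary direction. After the warm-up, $\tilde\theta_i$ is frozen.

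A survey is a batch of length $\lceil wm_0/c_1\rceil$ in the direction of $\tilde\theta_i$. A probe is a batch of length $\lceil wm_0/(c_1\ell)\rceil$ in the direction of $v$. The module returns the least-squares estimate, or its inner product with $v$. It adds independent Gaussian noise to bring the variance up to exactly that in (2). If a survey or probe batch is not good, clustering is abandoned. Users work through their requests in parallel, and all spare visits are greedy for $\tilde\theta_i$.

## 5 Theoretical Analysis

We first give the lower bound, then the guarantee for RLCB, and finally the optimal rates.

**Theorem 5.1 (Lower bound).** Suppose that a $\delta$-correct algorithm has horizon $T=\tau T_0$ and regret at most $R$ for all parameters. Then $\tau\ge L$ and

$$dL\le C\left[\tau^2+\tau\ell+\frac{\tau^2}K\min\left\{\ell,\ \sqrt{d\ell}\,\frac RT\right\}\right].\tag{5}$$

The three terms correspond to the Direct, Sketch and Relay modes.

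The proof uses random parameters. Let $p=d-1$ and $\theta_i=(1/2,\ \gamma z_i/\sqrt p)$, where $z_i\sim\mathcal N(0,I_p)$. Under $\mathbb P_0$ the $z_i$ are independent. Under $\mathbb P_{is}$ they are independent except that $z_i=z_s$. Divergences refer to the laws of the history, which includes the algorithm's randomness.

Let $y_t$ consist of the last $p$ coordinates of $x_t$. For $J\subseteq N$, define

$$A_i=\frac{\gamma^2}{p\sigma^2}\sum_{t:i_t=i}y_ty_t^\top,\qquad \mu_i=\mathbb E_0[z_i\mid\text{history}],\qquad M_J=\sum_{j\in J}\mu_j\mu_j^\top.$$

Note that $\operatorname{tr}A_i\le\tau d/p\le2\tau$. The first lemma shows that evidence about a pair comes only from measuring one user along the other's posterior mean.

**Lemma 5.1.** For $i\ne s$,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{is})\le\tfrac12\mathbb E_0\big[\mu_s^\top A_i\mu_s+\mu_i^\top A_s\mu_i\big].$$

The second lemma limits how well any policy can align the posterior means of different users.

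**Lemma 5.2.** For every nonempty $J\subseteq N$,
$$\mathbb E_0\operatorname{tr}M_J\le2\tau|J|\qquad\text{and}\qquad\mathbb E_0\,e^{\|M_J\|/16}\le e^{\tau+2|J|}.$$

Rank the arms of each round by decreasing first coordinate, and let $\kappa_t$ be the rank of the pulled arm. Put $B_i=m^{-1}\sum_{t:i_t=i}\ln\kappa_t\in[0,\ell]$. This quantity limits how far user $i$ can be steered.

**Lemma 5.3.** Let $m\ge d$. For each $i$ there is a random variable $Z_i\ge0$ with $\mathbb EZ_i^2\le4$ such that, simultaneously for all positive semidefinite $M$,
$$\operatorname{tr}(A_iM)\le\frac{C\tau}d\Big[\operatorname{tr}M+(B_i+Z_i)\|M\|\Big].$$

The last lemma describes one round. Its third part converts rank into regret.

**Lemma 5.4.** Fix a unit vector $v$, and let $X_{(1)}\ge\dots\ge X_{(k)}$ be its inner products with the arms.

- (i) $\mathbb EX_{(1)}\le\sqrt{2\ell/d}$.
- (ii) The maximizing arm $x$ satisfies $\mathbb E\,xx^\top\succeq(2c_1/d)(I+\ell vv^\top)$, for a universal $c_1\in(0,1]$.
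- (iii) Every random rank $\kappa$ satisfies $\mathbb E\ln\kappa\le2+C\sqrt{d\ell}\ \mathbb E[X_{(1)}-X_{(\kappa)}]$.

We next turn to the algorithm.

**Theorem 5.2 (Upper bound).** Let $\delta\le1/n$. In each case below, RLCB finishes within $T=\tau T_0$ rounds. With probability at least $1-\delta$, every $\mathcal N_s$ is a $\gamma$-cluster containing all users within distance $\gamma/4$ of $\theta_s$.

- (a) Direct mode, if $\tau\ge C(L+\sqrt{dL})$. Here $R_T\le C\sigma\sqrt{nTd\ell}$.
- (b) Sketch mode, if $L\le d$ and $\tau\ge CdL/\ell$.
- (c) Relay mode with $w=c_1\tau/100$, if $C(L+\sqrt{dLK/\ell})\le\tau\le d$. Here
$$R_T\le C\sigma\sqrt{nTd\ell}+C\,T_0\frac{KL}\tau\sqrt{\frac d\ell}.$$

Together, the two theorems give the main result.

**Theorem 5.3 (Optimal rates).** Let $\delta\le1/n$. Then

$$T^*\asymp T_0\left(L+\min\left\{\sqrt{dL},\ \sqrt{dLK/\ell},\ dL/\ell\right\}\right).\tag{6}$$

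Moreover, whenever $C(L+\sqrt{dLK/\ell})\le\tau\le c\min\{\sqrt{dL},\,dL/\ell\}$,

$$R^*(T)\cdot T\ \asymp\ K\,L\sqrt{d/\ell}\ T_0^2.\tag{7}$$

To compare with LOCB, take $\delta=1/n$ and $L\le d$. The termination bound of [1] is then at least of order $T_0dL$. By (6), it can be improved by a factor of order $\sqrt{dL}$ with two arms, and of order $d$ when $\ell\asymp d$. The factor $n\ln n$ cannot be removed at this confidence.

For the role of the seeds, suppose that $\ell\le\sqrt{dL}$ and $L\le d$. Apart from the additive term $L$, the optimal time grows as $\sqrt K$ until $K$ reaches $\ln k$, and further seeds are free. The regret behaves as follows.

| Horizon $T$ | Optimal regret |
|---|---|
| below $T^*$ | no correct algorithm exists |
| from $CT^*$ to $cT_0\sqrt{dL}$ | of order $T_0KL\sqrt{d/\ell}\,/\tau$ |
| above $CT_0\sqrt{dL}$ | $O(\sigma\sqrt{nTd\ell})$ for every $K$ |

At fixed $\tau$, the middle row scales as $\gamma^{-2}$ and the last row as $\gamma^{-1}$.

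The effect of the seeds is limited by $\ln k$, which is large for combinatorial menus. A *slate menu* consists of the $k=2^q$ arms $q^{-1/2}\sum_{j\le q}\pm f_j$, where $f_1,\dots,f_q$ is a fresh uniformly random orthonormal frame in each round. A linear function is maximized over it in time $O(qd)$.

**Corollary 5.4.** Formula (6) also holds for slate menus. In particular, for large $d$, with $n=d$, $\delta=1/d$ and $q=\lceil\sqrt d\rceil$,
$$T^*\asymp T_0\,d^{1/4}\sqrt{K\ln d}\qquad\text{for }1\le K\le\sqrt d.$$

## 6 Conclusion

For spherical contexts and small $\gamma$, we have determined the optimal termination time of local clustering and the regret of exploiting a small seed set. Both depend on the number of seeds. Two ranges remain open. For $\delta>1/n$, the lower bound holds with $L=\ln(1/\delta)$ and the upper bound with $L=\ln n$. For $\ell>\sqrt{dL}$, we have not determined the optimal regret when $\tau$ lies between $dL/\ell$ and $\sqrt{dL}$.

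## 7 Appendix

We use the following standard facts.

- **(F1)** [17] For every event $E$, $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$.
- **(F2)** [18] Each of the events $\chi^2_p\ge p+2\sqrt{px}+2x$ and $\chi_p^2\le p-2\sqrt{px}$ has probability at most $e^{-x}$.
- **(F3)** [19] An $m\times p$ standard Gaussian matrix $G$ has $\mathbb E\|G\|\le\sqrt m+\sqrt p$. Its Frobenius distance from a closed set of probability at least $1/2$ exceeds $x$ with probability at most $e^{-x^2/2}$.
- **(F4)** [20] Let $x_1,\dots,x_{m'}\in\mathbb R^d$ be i.i.d., with $\mathbb Exx^\top=\Sigma$ and $x^\top\Sigma^{-1}x\le\Lambda$. Then $\sum x_tx_t^\top\succeq m'\Sigma/2$ except with probability $de^{-m'/(8\Lambda)}$.
- **(F5)** [21] The order statistics $U_1\le\dots\le U_k$ of $k$ independent uniform variables on $[0,1]$ satisfy $\mathbb P(\max_jj/(kU_j)\ge x)=1/x$ for $x\ge1$.

### Proof of Lemma 5.1

Let $x_t^{(1)}$ be the first coordinate of $x_t$, and put

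$$b_j=\frac{\gamma}{\sigma^2\sqrt p}\sum_{t:i_t=j}y_t\big(r_t-x_t^{(1)}/2\big),\qquad V_j=I+A_j.$$

The policy does not depend on the parameters. As a function of $z_1,\dots,z_n$, the likelihood of the history is therefore proportional to $\prod_j\exp(\langle b_j,z_j\rangle-\frac12z_j^\top A_jz_j)$. Under $\mathbb P_0$, the posterior is the product of the laws $\mathcal N(\mu_j,V_j^{-1})$, and $b_j=V_j\mu_j$.

Put $V=I+A_i+A_s$ and $b=b_i+b_s$. Gaussian integration gives

$$\ln\frac{d\mathbb P_{is}}{d\mathbb P_0}=\frac12\Big(b^\top V^{-1}b-\mu_i^\top V_i\mu_i-\mu_s^\top V_s\mu_s\Big)+\frac12\ln\frac{\det V_i\det V_s}{\det V}.$$

The last term is nonnegative, because $\det V/\det V_i=\det(I+A_s^{1/2}V_i^{-1}A_s^{1/2})\le\det V_s$.

For every $u$ we have $b^\top V^{-1}b\ge2\langle b,u\rangle-u^\top Vu$. Since $V=V_i+V_s-I$, the bracket is at least

$$\|u\|^2-(u-\mu_i)^\top V_i(u-\mu_i)-(u-\mu_s)^\top V_s(u-\mu_s).$$

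Taking $u=\mu_i+\mu_s$ yields

$$\ln\frac{d\mathbb P_{is}}{d\mathbb P_0}\ge\langle\mu_i,\mu_s\rangle-\tfrac12\mu_s^\top A_i\mu_s-\tfrac12\mu_i^\top A_s\mu_i.$$

By posterior independence, $\mathbb E_0\langle\mu_i,\mu_s\rangle=\mathbb E_0\langle z_i,z_s\rangle=0$. Taking expectations proves the lemma. ∎

### Proof of Lemma 5.2

By the law of total variance, $\mathbb E_0\|\mu_j\|^2=\mathbb E_0\operatorname{tr}(I-V_j^{-1})$. This is at most $2\tau$, since $I-V_j^{-1}\preceq A_j$. The first claim follows.

Fix a unit vector $\alpha\in\mathbb R^J$. The vector $\sum_j\alpha_jz_j$ has prior $\mathcal N(0,I)$ and posterior $\mathcal N(Y_\alpha,I-Q)$, where

$$Y_\alpha=\sum_j\alpha_j\mu_j,\qquad Q=\sum_j\alpha_j^2(I-V_j^{-1}).$$

Here $0\preceq Q\preceq I$ and $\operatorname{tr}Q\le2\tau$. The expected posterior moment generating function equals the prior one. Hence, for every fixed $g\in\mathbb R^p$,

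$$\mathbb E_0\exp\big(\langle g,Y_\alpha\rangle-\tfrac12g^\top Qg\big)=1.$$

Integrating over $g\sim\mathcal N(0,I)$ gives

$$1=\mathbb E_0\Big[\det(I+Q)^{-1/2}\exp\big(\tfrac12Y_\alpha^\top(I+Q)^{-1}Y_\alpha\big)\Big]\ge e^{-\tau}\,\mathbb E_0e^{\|Y_\alpha\|^2/4}.$$

The unit sphere of $\mathbb R^J$ has a $1/2$-net of size at most $5^{|J|}\le e^{2|J|}$. The norm $\|M_J\|=\sup_\alpha\|Y_\alpha\|^2$ is at most four times the maximum over this net. Summing over the net proves the second claim. ∎

### Proof of Lemma 5.3

For each visit of user $i$ and each rank, normalize the last $p$ coordinates of the arm of that rank. These directions are independent of all first coordinates, so they are i.i.d. uniform on the unit sphere of $\mathbb R^p$. For a sequence of ranks $\boldsymbol\kappa\in[k]^m$, let $U_{\boldsymbol\kappa}$ be the $m\times p$ matrix of the selected directions.

Let $F$ denote Frobenius distance to the convex set $\{W:\|W\|\le4\sqrt m\}$. By (F3) and Markov's inequality, a Gaussian matrix $G$ lies in this set with probability at least $1/2$. Integrating the tail in (F3) gives $\mathbb Ee^{F(G)^2/4}\le2$.

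Fix $\boldsymbol\kappa$. Multiplying the rows of $U_{\boldsymbol\kappa}$ by independent $\chi_p$ variables produces a Gaussian matrix with conditional mean $aU_{\boldsymbol\kappa}$, where $a=\mathbb E\chi_p\ge\sqrt{p/2}$. The function $e^{F^2/4}$ is convex, so Jensen's inequality gives $\mathbb Ee^{F(aU_{\boldsymbol\kappa})^2/4}\le2$. Define

$$\Xi=\sum_{\boldsymbol\kappa\in[k]^m}e^{F(aU_{\boldsymbol\kappa})^2/4}\prod_{t=1}^m\frac1{2\kappa_t^2},\qquad Z_i=\max\{0,\ln\Xi\}.$$

Since $\sum_{\kappa\ge1}1/(2\kappa^2)<1$, we have $\mathbb E\Xi\le2$ and $\mathbb EZ_i^2\le2\mathbb E\Xi\le4$.

Each summand is at most $\Xi$. For the matrix $U$ of the ranks actually pulled, this gives

$$F(aU)^2\le4Z_i+4m\ln2+8mB_i.$$

Write $aU=W+W'$ with $\|W\|\le4\sqrt m$ and $\|W'\|_F=F(aU)$. As $\|y_t\|\le1$,

$$a^2\sum_{t:i_t=i}y_t^\top My_t\le\|(W+W')M^{1/2}\|_F^2\le32m\operatorname{tr}M+2F(aU)^2\|M\|.$$

Multiply by $\gamma^2/(a^2p\sigma^2)\le C\tau/(dm)$, and use $\|M\|\le\operatorname{tr}M$. ∎

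### Proof of Lemma 5.4

Let $X$ be a coordinate of a uniform unit vector. It is symmetric, and the even moments of $\sqrt dX$ are at most those of a standard Gaussian. Hence $\mathbb Ee^{tX}\le e^{t^2/(2d)}$ and $\mathbb Ee^{dX^2/4}\le\sqrt2$. Bounding a maximum of exponentials by their sum gives (i), and also

$$\mathbb EX_{(1)}^2\le\frac4d\Big(\ell+\frac{\ln2}2\Big)\le\frac{6\ell}d\le\frac34.\tag{8}$$

Let $f(y)\propto(1-y^2)^{(d-3)/2}$ be the density of $X$, and let $\Psi(y)=-\ln\mathbb P(X\ge y)$. Define $y_0$ by $\Psi(y_0)=\ell$. The Chernoff bound gives $0\le y_0\le\sqrt{2\ell/d}\le1/2$.

Put $\Delta=1/(4\sqrt{d\ell})\le\min\{1/4,\sqrt{\ell/d}\}$. For $y\le y_0+\Delta$,

$$-(\ln f)'(y)=\frac{(d-3)y}{1-y^2}\le C\sqrt{d\ell}.$$

So for $y\le y_0$ we have $f\ge cf(y)$ on $[y,y+\Delta]$. Consequently, for a universal $C$,

$$\Psi'(y)=\frac{f(y)}{\mathbb P(X\ge y)}\le\beta:=C\sqrt{d\ell}\qquad(-1<y\le y_0).\tag{9}$$

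*Part (ii).* By symmetry about $v$, the matrix $\mathbb Exx^\top$ has eigenvalue $\mathbb EX_{(1)}^2$ along $v$. On $v^\perp$ it has eigenvalue $(1-\mathbb EX_{(1)}^2)/(d-1)$, which is at least $1/(4d)$ by (8). It remains to show that $\mathbb EX_{(1)}^2\ge c\ell/d$.

For $k=2$, symmetry gives $\mathbb EX_{(1)}^2=1/d$. For $k\ge3$, (9) gives $y_0\ge(\ell-\ln2)/\beta\ge c\sqrt{\ell/d}$, and $\mathbb P(X_{(1)}\ge y_0)\ge1-1/e$.

*Part (iii).* The variables $U_j=e^{-\Psi(X_{(j)})}$ are uniform order statistics. By (9), the function $\min\{\Psi,\ell\}$ is nondecreasing and $\beta$-Lipschitz. Therefore

$$\beta(X_{(1)}-X_{(\kappa)})\ge\min\{-\ln U_1,\ell\}+\ln U_\kappa\ge\ln(kU_\kappa)-kU_1.$$

It follows that

$$\ln\kappa\le\beta(X_{(1)}-X_{(\kappa)})+\ln\max_j\frac j{kU_j}+kU_1.$$

The second term has mean $1$ by (F5), and the third has mean $k/(k+1)$. ∎

### Proof of Theorem 5.1

*Step 1: $\tau\ge L$.* Fix a seed $s$ and a user $i\ne s$. Suppose first that all parameters are zero. Some coordinate vector $e_j$ then satisfies $\mathbb E\sum_{t:i_t=i}\langle e_j,x_t\rangle^2\le m/d$. The divergence from this instance to the one with $\theta_i=\gamma e_j$ is at most $\gamma^2m/(2d\sigma^2)=\tau/2$.

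A correct output has $i\in\mathcal N_s$ in the first instance and $i\notin\mathcal N_s$ in the second. By (F1), $\tau\ge2\ln(1/(4\delta))\ge L$.

In particular, $\tau\ge1$ and $m\ge d$. If $L>d/32$, then $dL\le32\tau^2$ and (5) holds. Assume from now on that $L\le d/32$.

*Step 2: every pair needs evidence.* Let $\mathcal B$ be the event that some $\|\theta_j\|>1$. Since $\mathbb Ee^{\chi_p^2/4}=2^{p/2}$, its probability under $\mathbb P_0$ or $\mathbb P_{is}$ is at most

$$n2^{p/2}e^{-3p/(16\gamma^2)}\le\gamma e^{-d}\le\min\{\gamma,\delta\},$$

by (1). By (F2),

$$\mathbb P_0(\|\theta_i-\theta_s\|<\gamma)=\mathbb P(\chi_p^2<p/2)\le e^{-p/16}\le\delta.$$

For $s\in S$ and $i\ne s$, correctness thus gives $\mathbb P_0(i\in\mathcal N_s)\le3\delta$ and $\mathbb P_{is}(i\notin\mathcal N_s)\le2\delta$. By (F1),

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{is})\ge\ln\frac1{10\delta}\ge\frac L5.\tag{10}$$

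*Step 3: the total evidence is limited.* Fix a user $i$ and a nonempty set $J$. By Lemma 5.2, the positive part of $\|M_J\|-16(\tau+2|J|)$ has mean at most $16$ and second moment at most $512$. Since $B_i\le\ell$,

$$\mathbb E_0[B_i\|M_J\|]\le16\tau\,\mathbb E_0B_i+48|J|\ell.$$

By the Cauchy–Schwarz inequality, $\mathbb E_0[Z_i\|M_J\|]\le C(\tau+|J|)\le C\tau|J|$. Lemmas 5.2 and 5.3 now give

$$\mathbb E_0\operatorname{tr}(A_iM_J)\le\frac{C\tau}d\Big[|J|(\tau+\ell)+\tau\,\mathbb E_0B_i\Big].\tag{11}$$

Choose $S_0\subseteq S$ with $|S_0|=\min\{K,\lfloor n/2\rfloor\}\ge K/3$. Let $N_0=N\setminus S_0$, so that $|N_0|\ge n/2$. Summing (10) and Lemma 5.1 over $N_0\times S_0$ gives

$$\frac{2L}5|N_0||S_0|\le\sum_{i\in N_0}\mathbb E_0\operatorname{tr}(A_iM_{S_0})+\sum_{s\in S_0}\mathbb E_0\operatorname{tr}(A_sM_{N_0}).$$

Apply (11) and divide by $|N_0||S_0|\ge nK/6$. With $\bar B=n^{-1}\sum_i\mathbb E_0B_i\le\ell$, we obtain

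$$dL\le C\big[\tau^2+\tau\ell+\tau^2\bar B/K\big].\tag{12}$$

*Step 4: rank costs regret.* Let $g_t\in[0,2]$ be the largest first coordinate offered in round $t$, minus that of the pulled arm. Comparing with the arm of rank one shows that the regret of this round is at least $g_t/2-2\gamma\|z_{i_t}\|/\sqrt p$.

The regret guarantee applies to all parameters outside $\mathcal B$, and $\mathbb E_0\|z_i\|\le\sqrt p$. Hence

$$\frac1T\sum_t\mathbb E_0g_t\le\frac{2R}T+4\gamma+2\mathbb P_0(\mathcal B)\le\frac{2R}T+6\gamma.$$

Lemma 5.4(iii) and $\gamma\sqrt{d\ell}\le1$ give $\bar B\le C+C\sqrt{d\ell}\,R/T$. Together with $\bar B\le\ell$ and (12), this proves (5). ∎

### Proof of Theorem 5.2

We choose $C_1$ large, then the constant in the hypotheses large, and finally $c_0$ small. We use $n\le e^L$ throughout.

*Step 1: the requests are answered correctly.* By Lemma 5.4(ii) and (F4), a batch of length $m'$ fails to be good with probability at most $de^{-cm'/d}$, given the past.

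Every survey or probe batch has length at least $m_0L/(50d)$. This is immediate in Direct mode, and it follows from $L\le d$ in Sketch mode. In Relay mode, $2^{j_0}\le50\sqrt{d/w}$ and $L\le w\le d$, so

$$2^{-j_0}w\ge\frac L{50d},\qquad\frac{2^{-j_0}w'}\ell\ge\frac{L\sqrt d}{50\ell\sqrt w}\ge\frac L{50d}.$$

By (1), these lengths are at least $d^2L/(150c_0^2)$. There are at most $Cn^2d$ such batches, so all are good except with probability $\delta/4$.

For the analysis, replace the answer of any bad batch by a fresh variable with law (2). The answers then have the laws (2) with independent standardized noises. It suffices to show that this modified run fails with probability at most $\delta/2$.

*Step 2: Direct and Sketch modes.* In Direct mode, for $i\ne s$, the error $\hat D_{is}-D_{is}$ is the sum of a $\mathcal N(0,8D_{is}\gamma^2/w)$ variable and a variable distributed as $(2\gamma^2/w)(\chi^2_d-d)$. In Sketch mode, it is the average of $\lceil C_1L\rceil$ independent centered variables with subexponential norm at most $C(D_{is}+\gamma^2)$.

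Use the Gaussian tail bound and (F2) in the first case, and Bernstein's inequality [19] in the second. With probability at least $1-\delta/2$, all pairs satisfy

$$|\hat D_{is}-D_{is}|\le(D_{is}+\gamma^2)/32.$$

The threshold $\gamma^2/8$ then keeps every user with $D_{is}\le\gamma^2/16$ and rejects every user with $D_{is}\ge\gamma^2/4$. By the triangle inequality, each output is a $\gamma$-cluster.

*Step 3: Relay mode.* Let $\mathcal G$ be the event that every survey error has norm at most $5\sqrt d$ times its coordinatewise standard deviation. By (F2) and $L\le d$, it fails with probability at most $n(j_0+2)e^{-8d}\le\delta/4$.

We maintain the following invariant at the start of stage $j$, where $\rho=2^j\gamma$:

$$\{i:D_{is}\le\gamma^2/16\}\subseteq\mathcal N_s\subseteq\{i:D_{is}<\rho^2\}\qquad\text{for all }s\in S.\tag{13}$$

On $\mathcal G$, line 1 of Algorithm 1 establishes (13) for $j=j_0$.

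Condition on the history before stage $j$, and assume (13). Fix $s$ and write $\xi_i=\hat\theta_i-\theta_i$ for the fresh survey errors. By (3), an edge $e$ from $i$ to $i'$ has

$$Y_e=\psi_i-\psi_{i'}+\zeta_e+\nu_e,$$

where $\nu_e$ is the probe noise and

$$\psi_i=D_{is}-2\langle\theta_i-\theta_s,\xi_s\rangle,\qquad\zeta_e=\langle\theta_i-\theta_{i'},\xi_i+\xi_{i'}\rangle.$$

The quantity $\Phi(u)$ is the expected sum of the $Y_e$ along the walk from $u$. The $\psi$ terms telescope along the walk. The walks from $u_i$ and $u_s$ both end at a uniform vertex, and $\psi_s=0$. Therefore

$$\hat D_{is}-D_{is}=-2\langle\theta_i-\theta_s,\xi_s\rangle+\sum_{t=1}^h2^{-t}\Big(\sum_{e\in E_t(u_i)}-\sum_{e\in E_t(u_s)}\Big)(\zeta_e+\nu_e).\tag{14}$$

The terms of (14) that are linear in the survey errors form a centered Gaussian variable. Consider one average $2^{-t}\sum_{e\in E_t(u)}\zeta_e$. Suppose that user $a$ labels $n_a$ of its edge endpoints. Then $n_a\le8$ and $\sum_an_a=2^{t+1}$. By (13), the coefficient of $\xi_a$ has norm at most $2^{1-t}\rho n_a$. So this average has variance at most $64\cdot2^{-t}\rho^2\cdot2^j\gamma^2/w$.

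We add the standard deviations over $t$, together with that of the first term of (14). Since $\sum_t2^{-t/2}<3$, the survey part has standard deviation at most

$$C\rho\gamma\sqrt{2^j/w}\le\frac{C\rho^2}{\sqrt{2^jC_1L}}.$$

Now condition on this stage's surveys. If they satisfy the bounds in $\mathcal G$, then $\|v_e\|\le2\rho+20\gamma\sqrt{2^jd/w}$. The $\nu_e$ are independent centered Gaussian variables with variances $2\|v_e\|^22^j\gamma^2/w'$. The same summation shows that the probe part has standard deviation at most

$$C\Big(\rho+\gamma\sqrt{2^jd/w}\Big)\gamma\sqrt{2^j/w'}\le\frac{C\rho^2}{\sqrt{2^jC_1L}},$$

where we used $w'\ge C_1L$ and $ww'=C_1dL$.

Each part thus exceeds $\rho^2/32$ in absolute value with probability at most $2\exp(-cC_12^jL)$. The sum of these probabilities over all $i$, $s$ and $j\ge0$ is at most $\delta/4$.

Outside these events, $|\hat D_{is}-D_{is}|\le\rho^2/16$. Users with $D_{is}\le\gamma^2/16$ are then kept, and every kept user has $D_{is}\le3\rho^2/16<(\rho/2)^2$. So (13) passes to the next stage. After stage $0$ it holds with radius $\gamma/2$, which proves correctness.

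*Step 4: the horizon suffices.* The warm-up uses at most $m/2$ visits per user. Direct mode uses $O((L+\sqrt{dL})m_0)$ further visits, and Sketch mode uses $O(dLm_0/\ell)$. Under their hypotheses, each is at most $m/2$.

In Relay mode the batch lengths form geometric series, and rounding at most doubles them. The surveys use at most $6wm_0/c_1\le m/4$ visits per user. The probes use at most

$$\frac{32Kw'm_0}{c_1\ell}\le C\,\frac{KdL}{\tau\ell}\,m_0\tag{15}$$

visits per user. This is at most $m/4$ by the lower bound on $\tau$.

*Step 5: regret.* Suppose that a visit is greedy for a vector $\tilde\theta$ fixed in advance, and let $x^*$ be the best arm. Then $\langle\theta_i,x^*-x_t\rangle\le\langle\theta_i-\tilde\theta,x^*-x_t\rangle$. By Lemma 5.4(i), the expected regret of the visit is at most $2\|\theta_i-\tilde\theta\|\sqrt{2\ell/d}$.

The estimate from a warm-up batch of length $m'$ satisfies

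$$\mathbb E\|\theta_i-\tilde\theta_i\|\le\frac{C\sigma d}{\sqrt{m'}}+\min\{1,de^{-cm'/d}\}.$$

It is used for at most $8m'$ visits, because the last warm-up batch has length at least $m/8$. Summing over $m'=1,2,4,\dots$, the regret of one user outside the probes is at most

$$C\sqrt{\ell/d}\,\big(\sigma d\sqrt m+d\ln d\big)\le C\sigma\sqrt{d\ell m},$$

where we used $\sigma\sqrt m\ge d$. Over all users, this is $C\sigma\sqrt{nTd\ell}$.

By Lemma 5.4(i), any visit has expected regret at most $2\sqrt{2\ell/d}$. Multiplying this by $n$ and by (15) gives the second term in (c). ∎

### Proof of Theorem 5.3

By (5), one of $\tau^2$, $\tau\ell$ and $\tau^2\ell/K$ is at least $cdL$. Together with $\tau\ge L$, this gives the lower bound in (6).

The upper bound follows from the three cases of Theorem 5.2 once their side conditions are removed. If $L>d$, case (a) already gives $\tau=O(L)$. If no horizon lies in the range of case (c), then $d=O(L+\sqrt{dLK/\ell})$. Case (a) then gives $\tau=O(L+d)=O(L+\sqrt{dLK/\ell})$.

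In the range of (7), the terms $\tau^2+\tau\ell$ in (5) can be absorbed into the left side. This leaves $R/T\ge cKL\sqrt{d/\ell}/\tau^2$, which is the lower bound in (7).

In the same range we have $L\le\tau\le\sqrt{dL}$, so $\tau\le d$ and Theorem 5.2(c) applies. Up to constants, its first term is $\sigma\sqrt{nTd\ell}=\gamma T_0\sqrt{\tau\ell}$. Since $\tau\ell\le dL$, the ratio of this to the second term is at most a constant times

$$\frac{\gamma\tau^{3/2}\ell}{KL\sqrt d}\le\gamma\sqrt{\tau d}\le\gamma d\le1.$$

The second term therefore dominates, which gives the upper bound in (7). ∎

### Proof of Corollary 5.4

Every arm of a slate menu is uniform on the sphere, and the rounds are independent. In Lemma 5.3, replace ranks by a fixed numbering of the sign patterns. The proof uses only the law of $U_{\boldsymbol\kappa}$ for each fixed $\boldsymbol\kappa$, so it is unchanged. Steps 1–3 of the proof of Theorem 5.1 then give $\tau\ge L$ and (12) with $\bar B\le\ell$. This is the lower bound in (6).

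The upper bound uses only parts (i) and (ii) of Lemma 5.4. Part (i) and inequality (8) depend only on the marginal laws of the arms. The law of the menu is invariant under orthogonal maps, and

$$\mathbb EX_{(1)}=q^{-1/2}\sum_{j\le q}\mathbb E|\langle f_j,v\rangle|\ge c\sqrt{q/d}.$$

Hence $\mathbb EX_{(1)}^2\ge c\ell/d$, and part (ii) holds as well. Substituting $L=\ln d$ and $\ell\asymp\sqrt d$ into (6) gives the stated rate. ∎
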